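\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,pifont}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Leb}{\lambda_{\mathrm{Leb}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{The C-MAPS Algorithm: Minimax-optimal conditional prediction intervals for almost every predictive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

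\begin{document}
\maketitle

\begin{abstract}
A prediction interval attached to a trained model should be reliable at every value the model can output. Known guarantees of this kind assume that the law of the response varies smoothly with the prediction, or that it is estimated consistently. We show that these assumptions can be dropped for generic models. Suppose that a model contains a linear term in $k\ge3$ features with a square-integrable joint density, and is otherwise arbitrary. For almost every weight vector, our certified MAPS (C-MAPS) algorithm eventually attains coverage at least $1-\alpha$ at all prediction values simultaneously. If the features are bounded, the exceptional weights have Hausdorff dimension at most two. If the weights have a bounded density, as they do after one small Gaussian perturbation, the guarantee holds in finite samples. With $n$ calibration points, the excess coverage is then $O\{(\log n/n)^{(k-2)/(2k-2)}\}$ wherever the density of the predictions is bounded below. This rate improves with dimension, and we prove that it is minimax optimal. For $k=2$, we use Besicovitch sets to show that no informative procedure is uniformly valid for every law, even asymptotically. We apply the results to ridge-fitted output layers and to binary classification.
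\end{abstract}

\section{Introduction}
Users of a predictive model act on its output, so it is natural to ask that a prediction interval be valid given that output. This is a one-dimensional conditioning problem however many predictors there are. The law of the response given the output is nevertheless hard to model, because it depends on the level sets of a fitted black box. In this work, we show that this law is smooth for almost every choice of the model's weights, however rough the data-generating process is. We turn this fact into uniformly valid prediction intervals and determine their best possible accuracy.

\subsection{Notation}
Let $(\X,Y)\sim P_{\X,Y}$ take values in $\R^d\times\R$. Except when we treat classification, $Y$ has no atoms. The calibration pairs $(\X_i,Y_i)$, $i=1,\dots,n$, and the out-of-sample pair $(\X_o,Y_o)$ are independent draws from $P_{\X,Y}$, and are independent of the trained model $\hat f$. We write $T=\hat f(\X)$, and define $T_i$ and $T_o$ likewise. The miscoverage of an interval $\widehat C(t)$ at the prediction value $t$ is
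\[
\alpha_n(t):=\prob\big(Y_o\notin\widehat C(t)\mid \hat f(\X_o)=t\big),
\]
with the model and the calibration set held fixed. Fourier transforms are $\widetilde g(\xi)=\int e^{\ii\langle\xi,z\rangle}g(z)\,dz$, Lebesgue measure is $\Leb$, and Hausdorff dimension is $\dim_{\mathrm H}$. Constants $C$ may change between lines.

\subsection{Motivation}
\citet{maps} call the conditional law of $Y$ given $\hat f(\X)$ the \emph{lifted predictive model} (LPM), and build the bootstrap-based MAPS algorithm on it. Their main result (Theorem~1) states that
\begin{equation}\label{eq:maps}
\sup_t\{\alpha_n(t)-\alpha\}=o_{\prob}(1),
\end{equation}
provided that the lifted residual distribution is estimated consistently and the bootstrapped regression fit is stable. These are their conditions (A1) and (A2). Under an asymptotic linearity condition (C1), they also obtain consistency for the lifted distribution in Kolmogorov distance. The conditions depend on $\hat f$ and on the unknown $P_{Y|\X}$, and~\eqref{eq:maps} comes with no rate.

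Conditions of this kind appear unavoidable. For a fixed model with continuously distributed predictions, the law of $Y$ given $T$ can be anything, so the impossibility theorems of \citet{vovk} and \citet{lei} apply to $(T,Y)$. However, the hard distributions in those theorems are aligned with the level sets of that particular model. Changing the weights moves the level sets. We show that with three or more features, no distribution can be aligned with more than a negligible set of weights.

\subsection{Related work}
One line of work assumes smoothness. \citet{lei} obtain asymptotic conditional coverage under a Lipschitz condition, and \citet{conrad} give finite-sample bounds for localised conformal prediction under a H\"older condition. \citet{ohn} shows that the minimax uniform coverage error for $\beta$-H\"older conditional densities is $(\log n/n)^{\beta/(2\beta+d)}$. These results can be applied to $(T,Y)$ with $d=1$ if the LPM is assumed to be smooth.

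A second line avoids smoothness by changing the conditioning variable. \citet{vdl} condition on a piecewise constant recalibration of the prediction, and \citet{hore} localise around a noisy copy of the test point. \citet{ciosek} add noise to each output of a classifier, which makes its calibration functions analytic. This last idea is the closest to ours. Our models, however, are deterministic functions of $\x$, and we condition on their exact value. Table~\ref{tab:comp} summarises the comparison.

\begin{table}[t]
\centering
\caption{\small Guarantees given the prediction. \textbf{Exact:} conditions on the exact output, without binning or output noise. \textbf{Finite:} has finite-sample bounds. \textbf{Smooth-Free:} needs no smoothness or consistency assumption on the response. \textbf{All-$w$:} does not require generic weights.}\label{tab:comp}
\small
\begin{tabular}{lcccc}
\textbf{Method}&\textbf{Exact}&\textbf{Finite}&\textbf{Smooth-Free}&\textbf{All-$w$}\\\hline
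C-MAPS (this paper)&\cmark&\cmark&\cmark&\xmark\\
MAPS \citep{maps}&\cmark&\xmark&\xmark&\cmark\\
\citet{conrad,ohn}&\cmark&\cmark&\xmark&\cmark\\
\citet{vdl,hore}&\xmark&\cmark&\cmark&\cmark\\\hline
\end{tabular}
\end{table}

Our analytic tool is classical: a typical projection of a rough function is smoother than the function. See \citet{kaufman}, \citet{falconer80,falconer82}, \citet{oberlin} and \citet{peres}. Lemma~\ref{lem:decay} adapts their Fourier argument, and the threshold between dimensions two and three is familiar from that literature. We obtain uniformity over response intervals by Rademacher--Menshov chaining. Studying a worst-case instance after a small random perturbation is the viewpoint of smoothed analysis \citep{spielman}. We are not aware of an earlier use of projection theorems for conditional coverage.

\subsection{Contributions}
We replace (A1), (A2) and (C1) by an assumption on the predictors alone. In exchange we exclude a negligible set of weights, and we replace the bootstrap by an explicit error margin.

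\medskip\noindent\textbf{Uniform validity:} For almost every model, the supremum in~\eqref{eq:maps} is almost surely \emph{at most zero} for all large $n$ (Theorem~\ref{th:asym}). We also control over-coverage, length and Kolmogorov distance. For weights with a bounded density, all of this holds in finite samples at an explicit rate (Theorem~\ref{th:finite}).

\medskip\noindent\textbf{Optimality:} The rate is minimax, including its logarithm (Theorem~\ref{th:lower}). Neither the requirement $k\ge3$ nor the dimension of the exceptional set can be improved (Theorem~\ref{th:two}).

\subsection{Paper outline}
Section~\ref{sec:lpm} shows that the LPM is generically smooth, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} contains the main theorems, and Section~\ref{sec:app} gives two applications. The appendices contain the proofs.

\section{Generic smoothness of the lifted predictive model}\label{sec:lpm}
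We single out $k$ weights that enter the model linearly, and write
\begin{equation}\label{eq:model}
\hat f(\x)=f_w(\x):=f_0(\x)+\langle w,\phi(\x)\rangle,\qquad w\in\R^k .
\end{equation}
Here $f_0:\R^d\to\R$ and $\phi:\R^d\to\R^k$ are measurable. They may be learned, and all statements are conditional on them.

\begin{assumption}\label{as:G}
We have $k\ge3$, and $\phi(\X)$ has a density $p_\phi\in L_2(\R^k)$.
\end{assumption}

When the weights are a random vector $W$ with a bounded density $p_W$, we say that they have \emph{spread} $s>0$ if
\begin{equation}\label{eq:spread}
(2\pi s)^k\,\|p_W\|_\infty\,\|p_\phi\|_2^2\le1 .
\end{equation}

\begin{example}[Linear output layers]
In a linear model, an additive model or a neural network, let $\phi$ consist of any $k$ inputs to the output layer that satisfy Assumption~\ref{as:G}. The remaining terms form $f_0$. Corollary~\ref{cor:ridge} shows that ridge fitting already makes $w$ generic.
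\end{example}

\begin{example}[Arbitrary black boxes]\label{ex:tilt}
Let $f_0$ be any trained model, for instance a random forest, and let $\phi(\x)$ consist of $k$ predictors. Draw $W\sim\mathcal N(0,\sigma^2\mathbf I_k)$ once, and deploy $f_W$. On average over $W$, this adds $\sigma^2\,\E\|\phi(\X)\|^2$ to the mean-squared prediction error. If $\phi(\X)$ is standard normal, the spread is $s=\sqrt2\,\sigma$.
\end{example}

We measure the smoothness of the LPM through its Fourier transform. For a Borel set $D\subset\R$, let
\[
c_w(\xi,D):=\E\big[e^{\ii\xi f_w(\X)}\,\I(Y\in D)\big],\qquad M_w(\xi):=\sup_{I\text{ an interval}}|c_w(\xi,I)| .
\]

\begin{definition}
For $\gamma>0$, the model $f_w$ is \emph{$\gamma$-regular} if $\int|\xi|^\gamma M_w(\xi)\,d\xi<\infty$. It is \emph{regular} if this holds for some $\gamma>0$.
\end{definition}

Since $M_w\le1$, a $\gamma$-regular model is $\gamma'$-regular for $0<\gamma'<\gamma$, and $M_w$ is integrable. By Fourier inversion,
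\begin{equation}\label{eq:q}
q(t,I):=\frac1{2\pi}\int e^{-\ii\xi t}c_w(\xi,I)\,d\xi
\end{equation}
is then a bounded continuous density of $\prob(T\in dt,\,Y\in I)$. In particular, $p(t):=q(t,\R)$ is the density of the predictions. The function $y\mapsto q(t,(-\infty,y])$ is nondecreasing. By dominated convergence, it is right-continuous with limits $0$ and $p(t)$. Hence $F(y\mid t):=q(t,(-\infty,y])/p(t)$ is a conditional distribution function of $Y$ given $T=t$, and it is continuous in $t$ on $\{p>0\}$. We always use this version, and allow any version on $\{p=0\}$.

\begin{lemma}\label{lem:decay}
Let Assumption~\ref{as:G} hold, let $\D$ be a finite family of disjoint Borel sets, and let $\xi\ne0$.
\begin{enumerate}
\item[(i)] If $W$ has spread $s$, then $\E_W\sum_{D\in\D}|c_W(\xi,D)|^2\le(s|\xi|)^{-k}$.
\item[(ii)] If $\phi$ is bounded and $\prob(\|W-v\|\le r)\le C_0r^a$ for all $v$ and $r>0$, then this expectation is at most $C|\xi|^{-a}$, where $C$ does not depend on $\D$ or $\xi$.
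\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:generic}
Let Assumption~\ref{as:G} hold and let $0<\gamma<k/2-1$. The set $\mathcal E_\gamma$ of weights for which $f_w$ is not $\gamma$-regular is Lebesgue-null. If $\phi$ is bounded, then $\dim_{\mathrm H}\mathcal E_\gamma\le2+2\gamma$. Consequently, the set $\mathcal E=\bigcap_\gamma\mathcal E_\gamma$ of non-regular weights is null, and $\dim_{\mathrm H}\mathcal E\le2$ if $\phi$ is bounded.
\end{proposition}

Both results are proved in Appendix~\ref{app:generic}. The offset $f_0$ contributes only a factor of modulus one to $c_w$, which is why it needs no regularity. The set $\mathcal E$ depends on $P_{\X,Y}$, $f_0$ and $\phi$, so we cannot tell whether a given $w$ belongs to it. Weights that have a density given $(f_0,\phi)$ avoid it with probability one.

\section{The certified MAPS (C-MAPS) algorithm}\label{sec:alg}
The algorithm estimates $q$ by kernel smoothing and bounds the estimation error. It then returns the shortest interval whose coverage is guaranteed by that bound. Its inputs are a bandwidth $h>0$, a bias allowance $b>0$ and a failure probability $\delta\in(0,1)$.

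Fix a kernel $K=\sum_ra_r\I_{A_r}$ that is a finite combination of indicators of intervals $A_r\subset[-1,1]$. We require $\int K=1$ and $\int u^mK(u)\,du=0$ for $1\le m<\lfloor k/2\rfloor$. The box kernel qualifies for $k\le5$. In general, one takes nested symmetric intervals and solves a Vandermonde system. By Taylor's theorem,
\begin{equation}\label{eq:kernel}
|1-\widetilde K(u)|\le C\min\{1,|u|^{\lfloor k/2\rfloor}\},
\end{equation}
so the constants $\kappa_1:=\sum_r|a_r|$ and $\kappa_2:=(2\pi)^{-1}\int|1-\widetilde K(u)|\,|u|^{-k/2}du$ are finite. Put
\[
\ell:=\frac{16\log(2n)+4\log(16/\delta)}{n},\qquad J:=\lfloor\log_2(1/\ell)\rfloor,\qquad h_j:=\frac{h}{(j+1)^4}.
\]
We assume throughout that $n$ is large enough for $\ell\le1/2$.

Cut the response axis at the order statistics $y_i:=Y_{(\lceil in2^{-J}\rceil)}$, $0<i<2^J$, and set $y_0=-\infty$ and $y_{2^J}=\infty$. A \emph{grid interval} is a set $(y_i,y_{i'}]\cap\R$ with $i<i'$. For $0\le j\le J$, let $\D_j$ be the partition of $\R$ into the $2^j$ grid intervals whose endpoint indices are consecutive multiples of $2^{J-j}$. We call them the \emph{blocks} of level $j$. They do not depend on $w$. For $D\in\D_j$, define
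\begin{equation}\label{eq:qhat}
\hat q(t,D):=\frac1{nh_j}\sum_{i=1}^nK\Big(\frac{t-T_i}{h_j}\Big)\I(Y_i\in D),\qquad \hat p(t):=\hat q(t,\R).
\end{equation}
The binary expansion of $i$ splits $(-\infty,y_i]$ into blocks, with at most one from each level. Let $\widehat Q(t,y_i)$ be the sum of $\hat q(t,D)$ over these blocks. Finer blocks carry less noise, so we can smooth them less. This lets us reach the exact logarithm in the minimax rate.

The error margin is
\begin{equation}\label{eq:Delta}
\Delta(t):=b+\kappa_1\sum_{j=0}^J\frac{2\sqrt{\ell\,\hat\mu_j(t)}+3\ell}{h_j},\qquad
\hat\mu_j(t):=\max_{D\in\D_j}\frac1n\sum_{i=1}^n\I(|T_i-t|\le h_j,\,Y_i\in D).
\end{equation}

\begin{algorithm}[t]
\caption{\textbf{C-MAPS}}\label{alg}
\begin{algorithmic}[1]
\Require calibration set, $\hat f$, $t=\hat f(\x_o)$, level $\alpha\in(0,1)$, and $(h,b,\delta)$
\State Compute $\hat p(t)$, $\widehat Q(t,y_i)$ and $\Delta(t)$ from~\eqref{eq:qhat} and~\eqref{eq:Delta}
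\State Call the grid interval $(y_i,y_{i'}]$ \emph{certified} if
\[
\widehat Q(t,y_{i'})-\widehat Q(t,y_i)>(1-\alpha)\,\hat p(t)+3\Delta(t)
\]
\State Let $\widehat C(t)$ be a shortest certified interval, breaking ties by the smallest $i'-i$ and then the smallest $i$
\State If no interval is certified, let $\widehat C(t)=\R$
\end{algorithmic}
\textbf{Return:} $\widehat C(t)$
\end{algorithm}

Algorithm~\ref{alg} states the procedure. It needs no resampling, and costs $O(n^2)$ operations per prediction even with exhaustive search. It also yields an estimate of the lifted distribution. For $y_i\le y<y_{i+1}$, let $\widehat F(y\mid t)$ be $\widehat Q(t,y_i)/\hat p(t)$ clipped to $[0,1]$, or zero if $\hat p(t)\le0$.

\section{Asymptotic and finite-sample properties of C-MAPS}\label{sec:theory}
Let $L_t(a)$ be the infimum of the lengths of intervals with conditional probability at least $1-a$ given $T=t$. We set $L_t(a)=\infty$ for $a\le0$. Our theorems share the following conclusion.

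\begin{definition}
Let $e(t):=11\Delta(t)/p(t)\in(0,\infty]$. We say that \emph{the certificate holds} if, simultaneously for all $t\in\R$ and $\alpha\in(0,1)$,
\begin{gather}
\alpha-e(t)\le\alpha_n(t)\le\alpha,\tag{V1}\label{V1}\\
L_t(\alpha)\le\Leb\big(\widehat C(t)\big)\le L_t\big(\alpha-e(t)\big),\tag{V2}\label{V2}\\
\sup_y|\widehat F(y\mid t)-F(y\mid t)|\le e(t).\tag{V3}\label{V3}
\end{gather}
\end{definition}

The upper bound in~\eqref{V1} has no error term, and it includes predictions in regions of low density. Whether the certificate holds is governed by the total bias $B$, and its precision by the block densities $G_j$. With $m_j(\xi):=\max_{D\in\D_j}|c_w(\xi,D)|$, these are
\[
B:=\frac1{2\pi}\sum_{j=0}^J\int|1-\widetilde K(h_j\xi)|\,m_j(\xi)\,d\xi,\qquad G_j:=\max_{D\in\D_j}\sup_tq(t,D)\le\|p\|_\infty .
\]

\begin{lemma}\label{lem:cert}
For every regular model, there is an event $\Omega$ of probability at least $1-\delta/2$ on which the following hold.
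\begin{enumerate}
\item[(i)] If $B\le b$, then the certificate holds.
\item[(ii)] We have $P_Y(D)\le6\cdot2^{-j}$ for all $D\in\D_j$, and
\begin{equation}\label{eq:Dbound}
\sup_t\Delta(t)\le b+\kappa_1\sum_{j=0}^J\Big(3\sqrt{\ell G_j/h_j}+5\ell/h_j\Big).
\end{equation}
\end{enumerate}
\end{lemma}

Our first theorem concerns a fixed model and a growing calibration set, as in~\eqref{eq:maps}.

\begin{theorem}\label{th:asym}
Let Assumption~\ref{as:G} hold, with $f_0$ and $P_{Y|\X}$ arbitrary, and take $\delta=n^{-2}$.
\begin{enumerate}
\item[(i)] Let $h=n^{-1/2}$ and $b=1/\log n$. For every $w\notin\mathcal E$, almost surely, the certificate holds for all large $n$ and $\sup_t\Delta(t)\to0$. In particular, almost surely,
\[
\sup_{\x_o}\Big\{\prob\big(Y_o\notin\widehat C(\hat f(\x_o))\mid\hat f(\X_o)=\hat f(\x_o)\big)-\alpha\Big\}
\]
is eventually nonpositive and tends to zero.
\item[(ii)] Let $0<\gamma<k/2-1$, $h=n^{-1/(2\gamma+1)}$ and $b=h^\gamma\log^2n$. For every $w\notin\mathcal E_\gamma$, the same conclusions hold with $\sup_t\Delta(t)=O(n^{-\gamma/(2\gamma+1)}\log^4n)$.
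\end{enumerate}
The sets $\mathcal E$ and $\mathcal E_\gamma$ are Lebesgue-null. If $\phi$ is bounded, their Hausdorff dimensions are at most $2$ and $2+2\gamma$, respectively.
\end{theorem}

The tuning in part~(i) involves no unknown quantity. Suppose that $p(t)>0$ and that the support of the conditional law is an interval, as it is for a unimodal density. Widening an interval of mass in $(0,1)$ on both sides then strictly increases its mass. Hence $L_t(\alpha-e)\to L_t(\alpha)$ as $e\downarrow0$, and by~\eqref{V2} the length converges to the optimal one.

\begin{theorem}\label{th:finite}
Let Assumption~\ref{as:G} hold, with $f_0$ and $P_{Y|\X}$ arbitrary. Let $\hat f=f_W$, where $W$ has spread $s$. Put
\[
r_n:=\big(\ell^{\,k-2}/s^k\big)^{1/(2k-2)},\qquad h=(s^k\ell)^{1/(k-1)},\qquad b=4\kappa_2\,\delta^{-1/2}\,r_n .
\]
With probability at least $1-\delta$ over $W$ and the calibration set, the certificate holds and
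\begin{equation}\label{eq:rate}
\sup_t\Delta(t)\le C\,r_n\Big[\delta^{-1/2}+\min\big\{(s\delta)^{-1/2},\,J^3\|p\|_\infty^{1/2}\big\}+J^5r_n\Big],
\end{equation}
where $C$ depends only on $k$ and $K$. For fixed $s$ and $\delta$, this is $O\{(\log n/n)^{(k-2)/(2k-2)}\}$, uniformly over $d$, $f_0$ and $P_{Y|\X}$.
\end{theorem}

The exponent is $1/4$ for $k=3$ and $1/3$ for $k=4$, and it approaches the parametric value $1/2$ as $k$ grows. It is the exponent that would follow from \emph{assuming} H\"older smoothness of order $k/2-1$. The only information about the data needed for tuning is the bound~\eqref{eq:spread}. In Example~\ref{ex:tilt}, if $\|p\|_\infty$ stays bounded, the margin still vanishes for $\sigma=n^{-\theta}$ with any $0\le\theta<1-2/k$. Proofs are in Appendices~\ref{app:cert}--\ref{app:finite}.

\begin{remark}\label{rem:wrap}
The certification step can also be run on top of MAPS, by searching only among grid intervals that contain the MAPS interval. For every model, the resulting miscoverage is at most the MAPS miscoverage $\alpha_n^{\mathrm{maps}}(t)$. On $\Omega\cap\{B\le b\}$, it also lies between $\min\{\alpha,\alpha_n^{\mathrm{maps}}(t)\}-e(t)$ and $\alpha$. This variant therefore keeps any coverage guarantee that MAPS has at exceptional weights.
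\end{remark}

\subsection{Optimality of the rate and of the dimension}
A \emph{procedure} is any measurable rule that returns an interval for each $t$. It may use $W$, the full calibration set, the predictor distribution and independent randomisation. Our lower bounds already hold for linear models in the following design.

Let $\X$ be uniform on $[0,1]^k$, and let $f_0=0$ and $\phi(\x)=\x$. For $0<\sigma\le1/(4k)$, take
\begin{equation}\label{eq:design}
W=S\cdot(1,V),\qquad S\sim\mathrm{Unif}[1,2],\quad V\sim\mathrm{Unif}[0,\sigma]^{k-1}\quad\text{independent}.
\end{equation}
Here $\|p\|_\infty\le1$, $\|p_\phi\|_2=1$ and $\|p_W\|_\infty\le\sigma^{1-k}$. We may thus take $s^k=(2\pi)^{-k}\sigma^{k-1}$, so that $r_n$ is a constant multiple of $\sigma^{-1/2}\ell^{(k-2)/(2k-2)}$.

\begin{theorem}\label{th:lower}
Let $k\ge3$ and $\alpha\in(0,1/2)$. There exist $c>0$ and $n_0$, depending only on $k$ and $\alpha$, with the following property. For all $n\ge n_0$, all $\sigma$ and every procedure in the design~\eqref{eq:design}, there is a law $P_{Y|\X}$ on $[0,1]$, with densities between $1/2$ and $3/2$, such that
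\[
\prob\bigg(\sup_{t:\,p(t)\ge1/2}|\alpha_n(t)-\alpha|\ge c\min\Big\{1,\ \sigma^{-1/2}\Big(\frac{\log n}{n}\Big)^{\frac{k-2}{2k-2}}\Big\}\bigg)\ge\frac12 .
\]
\end{theorem}

Theorem~\ref{th:finite} is therefore optimal up to constants for a fixed spread, and up to logarithms for a shrinking spread. The usual lower bounds for H\"older classes do not give Theorem~\ref{th:lower}, because here the law is fixed before $W$ is drawn. We construct laws that are hard in most directions at once, by superposing about $n/\log n$ thin slabs with random signs.

Call a sequence of procedures \emph{informative} if $\prob\{\widehat C_n(T_o)\text{ is bounded}\}\to1$ for every absolutely continuous $P_{Y|\X}$.

\begin{theorem}\label{th:two}
Consider the design~\eqref{eq:design} with $k=2$ and $\sigma=1/8$. For every informative sequence of procedures, there exist one absolutely continuous $P_{Y|\X}$ and a subsequence $(n_m)$ such that $\operatorname{ess\,sup}_t\alpha_{n_m}(t)\to1$ almost surely. The essential supremum is with respect to the law of $T_o$ given $W$.
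\end{theorem}

Thus, with two features, \eqref{eq:maps} fails for almost every weight vector in a planar region. The same holds for the weights $(w_1,w_2,0,\dots,0)\in\R^k$, since the unused predictors act as independent randomisation. A set of dimension less than two is null in this plane. Hence no procedure can give uniformly valid and eventually bounded intervals, for every law, outside a set of dimension less than two. Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Applications in regression and classification}\label{sec:app}
\subsection{Ridge-fitted output layers}
The noise in the training responses can supply all the randomness we need. Take a training set of size $m>k$ from $P_{\X,Y}$, independent of $(f_0,\phi)$ and of the calibration set. Let $\Phi$ be its $m\times k$ feature matrix, let $\Sigma=\Phi^T\Phi$, and let $\boldsymbol R$ be its vector of residuals $Y-f_0(\X)$. For a fixed $\lambda\ge0$, set $W=(\Sigma+\lambda\mathbf I_k)^{-1}\Phi^T\boldsymbol R$.

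\begin{corollary}\label{cor:ridge}
Let Assumption~\ref{as:G} hold and let $P_{Y|\X}$ be absolutely continuous. Then Theorem~\ref{th:asym} applies to the fitted model with probability one. If the conditional densities are bounded by $H$, then Theorem~\ref{th:finite} applies given the training predictors, with
\[
\|p_W\|_\infty\le(\sqrt2H)^k\det(\Sigma+\lambda\mathbf I_k)\big/\det(\Sigma)^{1/2}.
\]
\end{corollary}

The model is not perturbed here, and it may be arbitrarily misspecified. If $\E\|\phi(\X)\|^2<\infty$, the law of large numbers gives a spread of order $m^{-1/2}$. With $m=n$, the rate $r_n$ is then $n^{-(k-4)/(4k-4)}$ up to a logarithm, which vanishes for $k\ge5$.

\subsection{Calibration bands for binary classifiers}
Let $Y\in\{0,1\}$, let $f_W$ be a logit, and let $\psi(t)=\prob(Y=1\mid T=t)$ be its calibration curve. Use~\eqref{eq:qhat} and~\eqref{eq:Delta} with $J=1$, $\D_0=\{\R\}$ and $\D_1=\{\{0\},\{1\}\}$, and define
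\[
\widehat\Psi(t):=\big\{\theta\in[0,1]:|\hat q(t,\{1\})-\theta\,\hat p(t)|\le\Delta(t)\big\}.
\]

\begin{corollary}\label{cor:binary}
Under the conditions and tuning of Theorem~\ref{th:finite}, the following holds with probability at least $1-\delta$. The margin satisfies~\eqref{eq:rate}, and for all $t$ with $p(t)>0$ the interval $\widehat\Psi(t)$ contains $\psi(t)$ and has length at most $4\Delta(t)/p(t)$.
\end{corollary}

This is a simultaneous, finite-sample counterpart of Corollary~1 of \citet{maps}. It assumes neither smoothness nor monotonicity of $\psi$. Both corollaries are proved in Appendix~\ref{app:cor}.

\section*{Conclusion}
Conditioning on a prediction averages the response over a level set, and for generic weights this averaging is enough for uniform conditional coverage. Three features are necessary and sufficient, and each further feature improves the optimal rate. Our guarantees are conditional on the prediction, not on the full predictor. They require features with a square-integrable density, and the finite-sample version requires a bound on its norm. The constants in the margin are conservative, and we have not evaluated them numerically. Sharper margins, and features supported on curved or fractal sets, are natural next steps.

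\appendix
\section{Proofs for the C-MAPS algorithm}
\subsection{Proofs of Lemma~\ref{lem:decay} and Proposition~\ref{prop:generic}}\label{app:generic}
\textbf{Step I:} Prove Lemma~\ref{lem:decay}(i).
\begin{proof}
Let $g_D(z):=\E[e^{\ii\xi f_0(\X)}\I(Y\in D)\mid\phi(\X)=z]\,p_\phi(z)$. This function does not depend on $w$, and $c_w(\xi,D)=\widetilde g_D(\xi w)$. The sets are disjoint, so $\sum_D|g_D|\le p_\phi$ almost everywhere, and
\begin{equation}\label{eq:sumg}
\textstyle\sum_D\|g_D\|_2^2\le\|p_\phi\|_2^2 .
\end{equation}
By a change of variables and Plancherel's theorem,
\[
\E_W|\widetilde g_D(\xi W)|^2\le\|p_W\|_\infty\,|\xi|^{-k}(2\pi)^k\|g_D\|_2^2 .
\]
Sum over $D$, and apply~\eqref{eq:sumg} and~\eqref{eq:spread}.
\end{proof}

\noindent\textbf{Step II:} Prove Lemma~\ref{lem:decay}(ii).
\begin{proof}
Take a Schwartz function $\vartheta$ equal to one on the range of $\phi$. Then $g_D=g_D\vartheta$, so $\widetilde g_D=(2\pi)^{-k}\,\widetilde g_D*\widetilde\vartheta$. The Cauchy--Schwarz inequality gives $|\widetilde g_D|^2\le C\,|\widetilde g_D|^2*|\widetilde\vartheta|$. Therefore
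\[
\E_W|\widetilde g_D(\xi W)|^2\le C\|g_D\|_2^2\,\sup_v\E_W|\widetilde\vartheta(\xi W-v)| .
\]
Tile $\R^k$ by unit cubes. Each contains $\xi W-v$ with probability at most $C|\xi|^{-a}$, and the suprema of $|\widetilde\vartheta|$ over the cubes are summable. The last factor is thus at most $C|\xi|^{-a}$, and we conclude by~\eqref{eq:sumg}.
\end{proof}

\noindent\textbf{Step III:} Prove Proposition~\ref{prop:generic}.
\begin{proof}
We have $|M_w(\xi)-M_{w'}(\xi')|\le\E|e^{\ii\xi f_w(\X)}-e^{\ii\xi'f_{w'}(\X)}|$. Hence $M$ is jointly continuous, and $\mathcal E_\gamma$ is a Borel set.

Let $F_Y$ be the distribution function of $Y$, so that $F_Y(Y)$ is uniform. Put $D_{j,i}=F_Y^{-1}([i2^{-j},(i+1)2^{-j}))$. For an interval $I$, the event $\{Y\in I\}$ almost surely equals $\{F_Y(Y)\in I'\}$ for an open interval $I'\subset(0,1)$. The maximal dyadic intervals inside $I'$ partition it, and at most two of them have any given length. Thus
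\[
M_w(\xi)\le2\sum_{j\ge0}\max_i|c_w(\xi,D_{j,i})| .
\]
Suppose that $W$ satisfies the conclusion of Lemma~\ref{lem:decay} with an exponent $a>2+2\gamma$. Since $|c_w(\xi,D_{j,i})|\le2^{-j}$, for $|\xi|\ge2$ we obtain
\[
\E M_W(\xi)\le2\sum_{j\ge0}\min\{2^{-j},C|\xi|^{-a/2}\}\le C|\xi|^{-a/2}\log|\xi| .
\]
Hence $\E\int|\xi|^\gamma M_W(\xi)\,d\xi<\infty$, and $\prob(W\in\mathcal E_\gamma)=0$.

Taking $W$ Gaussian and $a=k$ shows that $\mathcal E_\gamma$ is null. Now suppose that $\phi$ is bounded and $\dim_{\mathrm H}\mathcal E_\gamma>a>2+2\gamma$. Frostman's lemma \citep[Theorem~8.8]{mattila} states that a Borel set of dimension greater than $a$ carries a probability measure giving mass at most $C_0r^a$ to every ball of radius $r$. Drawing $W$ from this measure gives a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
Let $P$ and $P_n$ be the true and empirical laws of $(T,Y)$. We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{bbl}. For a class of sets $A$ with shatter coefficient $\mathbb S$, each of
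\[
\sup_A\frac{PA-P_nA}{\sqrt{PA}}\qquad\text{and}\qquad\sup_A\frac{P_nA-PA}{\sqrt{P_nA}}
\]
is at most $2[\{\log\mathbb S(2n)+\log(4/\delta')\}/n]^{1/2}$ with probability at least $1-\delta'$.

For products of two intervals, $\mathbb S(2n)\le(2n)^4$. Taking $\delta'=\delta/4$, we get an event $\Omega$ of probability at least $1-\delta/2$ on which the $Y_i$ are distinct and every such rectangle satisfies
\begin{equation}\label{eq:vc}
\big|\sqrt{P_nA}-\sqrt{PA}\big|\le\sqrt\ell,\qquad\text{and hence}\qquad|P_nA-PA|\le2\sqrt{\ell P_nA}+\ell .
\end{equation}
We work on $\Omega$, and drop the argument $t$ where convenient.

\medskip\noindent\textbf{Step I:} Prove part (ii).
\begin{proof}
We have $1/n\le\ell\le2^{-J}<2\ell$. A block of level $j$ contains at most $n2^{-j}+1$ responses, so its empirical mass is at most $2\cdot2^{-j}$. At level $J$, its empirical mass is also at most $3\ell$. By~\eqref{eq:vc}, $P_Y(D)\le(\sqrt2+1)^22^{-j}\le6\cdot2^{-j}$. The same inequality gives $\sqrt{\hat\mu_j(t)}\le\sqrt{2h_jG_j}+\sqrt\ell$. Substituting this into~\eqref{eq:Delta} yields~\eqref{eq:Dbound}.
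\end{proof}

\noindent\textbf{Step II:} Assume from now on that $B\le b$. Show that every family $\mathcal F$ with at most one block from each level satisfies
\begin{equation}\label{eq:err}
\sum_{D\in\mathcal F}|\hat q(t,D)-q(t,D)|\le\Delta(t)\qquad\text{for all }t.
\end{equation}
\begin{proof}
For $D\in\D_j$, let $\bar q(t,D)$ be~\eqref{eq:qhat} with $P_n$ replaced by $P$. This is the convolution of $q(\cdot,D)$ with $h_j^{-1}K(\cdot/h_j)$. By~\eqref{eq:q},
\[
|\bar q(t,D)-q(t,D)|\le\frac1{2\pi}\int|1-\widetilde K(h_j\xi)|\,m_j(\xi)\,d\xi .
\]
These terms sum to at most $B\le b$. Next,
\[
\hat q(t,D)-\bar q(t,D)=h_j^{-1}\sum_ra_r\,(P_n-P)\{(t-h_jA_r)\times D\}.
\]
Each rectangle has empirical mass at most $\hat\mu_j(t)$. By~\eqref{eq:vc}, the modulus of this difference is at most $\kappa_1h_j^{-1}(2\sqrt{\ell\hat\mu_j(t)}+\ell)$. Summing over the levels proves~\eqref{eq:err}.
\end{proof}

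For $D\in\D_J$, Step~I gives $|\hat q(t,D)|\le3\kappa_1\ell/h_J\le\Delta$. Combining this with~\eqref{eq:err}, we have
\begin{equation}\label{eq:fine}
q(t,D)\le2\Delta\qquad\text{for all }D\in\D_J .
\end{equation}
Also, by~\eqref{eq:err}, each $\widehat Q(t,y_i)$ and $\hat p(t)$ is within $\Delta$ of its target. Thus, for a grid interval $I$,
\begin{equation}\label{eq:sand}
q(t,I)>(1-\alpha)p+6\Delta\ \Longrightarrow\ I\text{ is certified}\ \Longrightarrow\ q(t,I)>(1-\alpha)p .
\end{equation}

\noindent\textbf{Step III:} Show that \eqref{V1}--\eqref{V3} hold.
\begin{proof}
If $p(t)=0$, then nothing is certified by~\eqref{eq:sand}. So $\widehat C=\R$, and all claims are trivial. Let $p(t)>0$. The output is either certified or equal to $\R$, so $\alpha_n(t)\le\alpha$. This also gives the lower bound in~\eqref{V2}.

If $\widehat C$ is certified, delete its leftmost block of level $J$. What remains is no longer and has fewer blocks, so it is empty or uncertified. By~\eqref{eq:fine} and~\eqref{eq:sand}, $q(t,\widehat C)\le(1-\alpha)p+8\Delta$. If nothing is certified, then $\widehat C=\R$ is an uncertified grid interval, and the same bound follows from~\eqref{eq:sand}. This proves~\eqref{V1}.

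For the upper bound in~\eqref{V2}, we may assume that $e(t)<\alpha$. Let $I$ be any interval with $q(t,I)\ge(1-\alpha)p+11\Delta$, and let $I'$ be the union of the level-$J$ blocks contained in it. At most two further such blocks meet $I$, so $q(t,I')\ge(1-\alpha)p+7\Delta$. Hence $I'$ is certified, and $\Leb(\widehat C)\le\Leb(I)$.

For~\eqref{V3}, we may assume that $e(t)<1$, so that $\hat p\ge p/2$. If $y_i\le y<y_{i+1}$, then~\eqref{eq:err} and~\eqref{eq:fine} give $|\widehat Q(t,y_i)-F(y\mid t)\hat p|\le4\Delta$. The error of $\widehat F$ is therefore at most $8\Delta/p$.
\end{proof}

To verify Remark~\ref{rem:wrap}, note that the upper bound and the case with no certified interval are unchanged. If an end block of the output misses the MAPS interval, the deletion argument applies to that block. Otherwise the output exceeds the MAPS interval by at most two level-$J$ blocks, which adds at most $4\Delta/p$ to its coverage.

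\subsection{Proof of Theorem~\ref{th:asym}}
\begin{proof}
Since $\delta=n^{-2}$, the Borel--Cantelli lemma shows that almost surely $\Omega$ holds for all large $n$. In both parts, the model is $\gamma$-regular for some $0<\gamma<k/2-1$. By~\eqref{eq:kernel}, $|1-\widetilde K(u)|\le C|u|^\gamma$. As $m_j\le M_w$ and $h_j\le h$,
\[
B\le C(J+1)h^\gamma\int|\xi|^\gamma M_w(\xi)\,d\xi=O(h^\gamma\log n)=o(b).
\]
By Lemma~\ref{lem:cert}(i), the certificate eventually holds. Using $G_j\le\|p\|_\infty<\infty$ in~\eqref{eq:Dbound}, we get
\[
\sup_t\Delta(t)\le b+O\big(J^3\sqrt{\ell/h}+J^5\ell/h\big).
\]
Since $\ell=O(\log n/n)$ and $J=O(\log n)$, this tends to zero in part~(i) and is $O(h^\gamma\log^4n)$ in part~(ii). The claims about the exceptional sets are Proposition~\ref{prop:generic}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:finite}}\label{app:finite}
By Proposition~\ref{prop:generic}, $f_W$ is almost surely regular. Conditioning on $W$ shows that $\prob(\Omega)\ge1-\delta/2$. In Steps I and II we condition on the calibration set instead. This fixes the blocks and leaves the law of $W$ unchanged, so Lemma~\ref{lem:decay}(i) gives
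\begin{equation}\label{eq:mj}
\{\E_Wm_j(\xi)^2\}^{1/2}\le(s|\xi|)^{-k/2}.
\end{equation}
Our bandwidth satisfies $s^{-k/2}h^{k/2-1}=\sqrt{\ell/h}=r_n$.

\medskip\noindent\textbf{Step I:} Show that $\prob(B>b)\le\delta/4$.
\begin{proof}
By Minkowski's inequality, \eqref{eq:mj} and the substitution $u=h_j\xi$,
\[
(\E_WB^2)^{1/2}\le\kappa_2s^{-k/2}\sum_{j}h_j^{k/2-1}\le\kappa_2r_n\sum_{j\ge0}(j+1)^{-2}\le2\kappa_2r_n .
\]
Here we used $k/2-1\ge1/2$. Now apply Markov's inequality to $B^2$.
\end{proof}

\noindent\textbf{Step II:} Show that $G_j\le432\cdot2^{-j/4}/(s\delta)$ for all $j$ on $\Omega$, outside an event of probability at most $\delta/4$.
\begin{proof}
Let $G_j':=(2\pi)^{-1}\int\min\{6\cdot2^{-j},m_j(\xi)\}\,d\xi$. On $\Omega$ we have $m_j\le6\cdot2^{-j}$, so $G_j\le G_j'$ by~\eqref{eq:q}. By~\eqref{eq:mj},
\[
\E_WG_j'\le\frac1{\pi s}\int_0^\infty\min\{6\cdot2^{-j},u^{-k/2}\}\,du=\frac{k\,(6\cdot2^{-j})^{1-2/k}}{\pi s\,(k-2)}\le\frac{6\cdot2^{-j/3}}{s}.
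\]
Therefore $\E_W\sum_j2^{j/4}G_j'\le108/s$, and Markov's inequality gives the claim.
\end{proof}

\noindent\textbf{Step III:} Conclude.
\begin{proof}
With probability at least $1-\delta$, the event $\Omega$, the bound $B\le b$ and the bound of Step~II all hold. Lemma~\ref{lem:cert} then gives the certificate, and
\[
\sup_t\Delta(t)\le b+3\kappa_1r_n\sum_{j=0}^J(j+1)^2\sqrt{G_j}+5\kappa_1(J+1)^5r_n^2 .
\]
The sum is at most $C(s\delta)^{-1/2}$ by Step~II. It is also at most $(J+1)^3\|p\|_\infty^{1/2}$. Since $J\ge1$, this proves~\eqref{eq:rate}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:ridge} and~\ref{cor:binary}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
The features have a density and $m>k$, so $\Phi$ almost surely has rank $k$. Given the training predictors, $\boldsymbol R$ has independent, absolutely continuous coordinates. Its image $W$ under a surjective linear map has a density, and so avoids the null sets $\mathcal E$ and $\mathcal E_\gamma$.

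Theorem~1.1 of \citet{lpp} implies that if independent coordinates have densities bounded by $H$, then every orthogonal projection onto $k<m$ dimensions has a density bounded by $(\sqrt2H)^k$. This applies to $\Sigma^{-1/2}\Phi^T\boldsymbol R$, because $\Sigma^{-1/2}\Phi^T$ has orthonormal rows. Multiplying by $(\Sigma+\lambda\mathbf I_k)^{-1}\Sigma^{1/2}$ gives $W$ and the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Here $M_w\le|c_w(\cdot,\{0\})|+|c_w(\cdot,\{1\})|$, so $f_W$ is almost surely regular by Lemma~\ref{lem:decay}(i). The bound $P_Y(D)\le6\cdot2^{-j}$ is trivial for $j\le1$, so we need not require distinct responses on $\Omega$. The proofs of~\eqref{eq:Dbound}, \eqref{eq:err} and~\eqref{eq:rate} then apply unchanged. By~\eqref{eq:err},
\[
|\hat q(t,\{1\})-\psi\hat p|\le|\hat q(t,\{1\})-q(t,\{1\})|+|\hat p-p|\le\Delta .
\]
If $\Delta\le p/2$, the band has length at most $2\Delta/\hat p\le4\Delta/p$. Otherwise $4\Delta/p>1$, and the length bound is trivial.
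\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
Write $\x=(x_1,\x')$ and $U:=T/S=X_1+\langle V,\X'\rangle$. Since $0\le\langle V,\X'\rangle\le1/4$, given $W$ the variable $U$ has density one on $(1/4,1)$. For $u$ in this range, $p(Su)=1/S\ge1/2$, and given $U=u$ the vector $\X'$ is uniform on $[0,1]^{k-1}$.

\subsection{Proof of Theorem~\ref{th:lower}}
Put $\varepsilon:=\min\{\alpha,1/2-\alpha\}/4$. For $g:[0,1]^k\to[-\varepsilon,\varepsilon]$, let $P_g$ be the law under which $Y$ has conditional density $1-g(\x)\cos(2\pi y)$ on $[0,1]$. Given $U=u\in(1/4,1)$, the response has density $1-\bar g(u)\cos(2\pi y)$, where
\[
\bar g(u):=\int_{[0,1]^{k-1}}g(u-\langle V,\x'\rangle,\x')\,d\x' .
\]
We will use finitely many functions $g$, each continuous away from finitely many hyperplanes. Almost surely, none of these hyperplanes is parallel to the level sets of $U$. Then $\bar g$ is continuous by dominated convergence, so this is the version of the conditional law fixed in Section~\ref{sec:lpm}.

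\medskip\noindent\textbf{Step I:} Let $z_0:=\sin(4\pi\varepsilon)/(2\pi)$. Show that every procedure yields an estimator $\hat g(u)$ such that
\begin{equation}\label{eq:reduce}
|\alpha_n(Su)-\alpha|\le\varepsilon\quad\Longrightarrow\quad|\hat g(u)-\bar g(u)|\le|\alpha_n(Su)-\alpha|/z_0 .
\end{equation}
\begin{proof}
Let $\widehat C(Su)\cap[0,1]$ have length $l$ and midpoint $y_*$. Its coverage is $l+\bar g(u)z$, where $z=-\cos(2\pi y_*)\sin(\pi l)/\pi$. Define $\hat g(u):=(1-\alpha-l)/z$, or zero if $z=0$ or the set is empty.

If the coverage is within $\varepsilon$ of $1-\alpha$, then $|l-(1-\alpha)|\le2\varepsilon$, so $1/2+2\varepsilon\le l\le1-2\varepsilon$. As $y_*\in[l/2,1-l/2]$, we have $-\cos(2\pi y_*)\ge-\cos(\pi l)$. Hence $z\ge-\sin(2\pi l)/(2\pi)\ge z_0$, and~\eqref{eq:reduce} follows.
\end{proof}

\noindent\textbf{Step II:} Construct a prior on $g$.

\smallskip
Set
\[
m=\lceil(n/\log n)^{1/(k-1)}\rceil,\qquad N=m^{k-1},\qquad\eta=k\sigma/m,\qquad R=\lfloor1/(12\eta)\rfloor,
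\]
and let $a=c_0\min\{1,(\log n/(n\eta))^{1/2}\}$. For large $n$, uniformly in $\sigma$, we have $N\le2^{k-1}n/\log n$ and $R\ge1/(24\eta)\ge m/6\ge n^{1/k}$. Hence, for $c_0=c_0(k,\alpha)$ small and $n\ge n_0(k,\alpha)$,
\begin{equation}\label{eq:params}
a\le\frac\varepsilon2,\qquad\frac{a^2N}{R}\le\frac{\varepsilon^2}{64},\qquad2n\eta a^2+\log2\le\frac{\log R}{4}.
\end{equation}

Split $[0,\sigma]^{k-1}$ into $N$ cubes of side $\sigma/m$, and choose a corner $v_i$ of the $i$th cube. For $r=1,\dots,R$, let $u_r=1/2+3\eta r\le3/4$, and define the slabs
\[
A_{i,r}:=\{\x\in[0,1]^k:|x_1+\langle v_i,\x'\rangle-u_r|\le\eta\}.
\]
They have volume at most $2\eta$, and for fixed $i$ they are disjoint. If $V$ lies in the $i$th cube, then the level set $\{U=u_r\}$ is contained in $A_{i,r}$.

Draw independent uniform locations $\rho_i\in\{1,\dots,R\}$ and signs $\zeta_i\in\{-1,1\}$, independently of $W$. Let $\Pi$ denote clipping to $[-\varepsilon,\varepsilon]$, and set
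\[
g:=\Pi\Big(a\sum_{i=1}^N\zeta_i\,\I_{A_{i,\rho_i}}\Big).
\]
From now on we condition on $W$, and $i$ denotes the cube containing $V$. Put $Z:=a\sum_{j\ne i}\zeta_j\I_{A_{j,\rho_j}}$ and $g_0:=\Pi(Z)$. Let $\hat\rho$ maximise $|\hat g(u_r)-\bar g_0(u_r)|$ over $r$, and let $\mathcal A$ be the event $\{\max_r|\hat g(u_r)-\bar g(u_r)|<a/4\}$.

\medskip\noindent\textbf{Step III:} Show that $\prob(\mathcal A)\le\prob(\hat\rho=\rho_i)+1/8$.
\begin{proof}
A fixed $\x$ lies in $A_{j,\rho_j}$ with probability at most $1/R$, and the signs are independent. Thus $\E Z(\x)^2\le a^2N/R$. By~\eqref{eq:params} and Chebyshev's inequality, $\prob(|Z(\x)|>\varepsilon/2)\le1/16$.

Call $r$ \emph{good} if $|Z|\le\varepsilon/2$ on at least half of $\{U=u_r\}$, measured in $\x'$. By Fubini's theorem and Markov's inequality, each $r$ is good with probability at least $7/8$. Since $\rho_i$ is independent of $Z$, it too is good with probability at least $7/8$.

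For $r\ne\rho_i$, the level set $\{U=u_r\}$ misses $A_{i,\rho_i}$, so $\bar g(u_r)=\bar g_0(u_r)$. On $\{U=u_{\rho_i}\}$ we have $\zeta_i(g-g_0)\ge0$, because $\Pi$ is monotone. This difference equals $a$ wherever $|Z|\le\varepsilon/2$. If $\rho_i$ is good, then $|\bar g(u_{\rho_i})-\bar g_0(u_{\rho_i})|\ge a/2$, and so $\mathcal A$ implies $\hat\rho=\rho_i$.
\end{proof}

\noindent\textbf{Step IV:} Show that $\prob(\hat\rho=\rho_i)\le1/4$, and conclude.
\begin{proof}
Condition also on all signs and on $(\rho_j)_{j\ne i}$. This fixes $g_0$ and leaves $\rho_i$ uniform on $R$ values. For each of them, $|g-g_0|\le a\,\I_{A_{i,\rho_i}}$. All densities are at least $1/2$, and $\int_0^1\cos^2(2\pi y)\,dy=1/2$. Hence
\[
\mathrm{KL}(P_g\,\|\,P_{g_0})\le\chi^2(P_g\,\|\,P_{g_0})\le2\eta a^2 .
\]
The mutual information between $\rho_i$ and the calibration set is therefore at most $2n\eta a^2$. By Fano's inequality and~\eqref{eq:params},
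\[
\prob(\hat\rho=\rho_i)\le(2n\eta a^2+\log2)/\log R\le1/4 .
\]
Thus $\prob(\mathcal A)\le3/8$. Since $z_0a/4\le\varepsilon$, \eqref{eq:reduce} shows that $\max_r|\alpha_n(Su_r)-\alpha|\ge z_0a/4$ outside $\mathcal A$. After averaging over $W$, this has probability at least $5/8$ under the prior, and hence under some fixed $g$. Finally, $\log n/(n\eta)\ge(2k\sigma)^{-1}(\log n/n)^{(k-2)/(k-1)}$, so $a$ has the required order.
\end{proof}

\subsection{Proof of Theorem~\ref{th:two}}
The first step is a finite form of the theorem of \citet{besicovitch}. We use a variant of a standard digit construction; see \citet{wolff}.

\medskip\noindent\textbf{Step I:} For an integer $N\ge2$, let $\eta=N^{-N}/8$. Show that there is a step function $\tau:[0,1/8)\to[0,1/8]$ for which
\[
A:=\{\x\in\R\times[0,1]:|x_1+vx_2-\tau(v)|<\eta\ \text{ for some }v\in[0,1/8)\}
\]
has area at most $1/N$.
\begin{proof}
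The set $A$ is relatively open, and hence measurable. Write $8v=\sum_{j\ge1}a_jN^{-j}$ in base $N$, and define $8\tau(v):=\sum_{j=1}^N(j/N)a_jN^{-j}$.

Fix $x_2$, and choose $j_0\in\{1,\dots,N\}$ with $|x_2-j_0/N|\le1/N$. Then $8\{\tau(v)-vx_2\}=\sum_j\theta_ja_jN^{-j}$, where the coefficients do not depend on $v$ and satisfy $|\theta_j|\le1$ and $|\theta_{j_0}|\le1/N$. The sum over $j<j_0$ takes at most $N^{j_0-1}$ values. The sum over $j\ge j_0$ has modulus at most $2N^{-j_0}$. The section of $A$ at $x_2$ is therefore covered by $N^{j_0-1}$ intervals of length $6N^{-j_0}/8$, so it has measure at most $1/N$.
\end{proof}

\noindent\textbf{Step II:} Construct the conditional law.

\smallskip
Under $P_0$, let $Y\sim\mathrm{Unif}[0,1]$ be independent of $\X$. Put $n_0=0$ and $\varepsilon_m=2^{-m}$, and suppose that $P_{m-1}$ has been defined. The procedures are informative, so there exist $n_m>n_{m-1}$ and $z_m\in\R$ such that, under $P_{m-1}$,
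\begin{equation}\label{eq:bdd}
\prob\big\{\widehat C_{n_m}(T_o)\not\subset(-\infty,z_m)\big\}\le\varepsilon_m .
\end{equation}
Apply Step~I with an integer $N_m$ satisfying
\begin{equation}\label{eq:Nm}
1/N_m\le\varepsilon_m\min\{1/n_m,\eta_1,\dots,\eta_{m-1}\},
\end{equation}
and call the resulting objects $\eta_m$, $\tau_m$ and $A^{(m)}$.

Let $u\sim\mathrm{Unif}[1/2,3/4]$ and $\zeta\sim\mathrm{Unif}(-1,1)$ be independent of each other and of everything else. Given $W$ and the data, $u+\tau_m(V)+\eta_m\zeta$ has a density that is at most $4$ and is supported in $(1/4,1)$. Since $U_o$ has density one there, \eqref{eq:bdd} holds with $4\varepsilon_m$ when $T_o$ is replaced by $S\{u+\tau_m(V)+\eta_m\zeta\}$. It then holds for some fixed value $u=u_m$. Define
\[
H_m:=\big\{u:|u-u_m-\tau_m(V)|<\eta_m,\ \widehat C_{n_m}(Su)\subset(-\infty,z_m)\big\}.
\]
By Markov's inequality, $\Leb(H_m)\ge\eta_m$ with probability at least $1-8\varepsilon_m$ under $P_{m-1}$.

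Let $A_m:=\{A^{(m)}+(u_m,0)\}\cap[0,1]^2$. Define $P_m$ from $P_{m-1}$ by making $Y$ uniform on $[z_m,z_m+1]$ when $\X\in A_m$. The areas of the $A_m$ are summable, so almost every $\x$ belongs to finitely many of them. The conditional laws therefore stabilise for almost every $\x$, and define an absolutely continuous limit $P_\infty$.

\medskip\noindent\textbf{Step III:} Show that uniform coverage fails under $P_\infty$.
\begin{proof}
The laws $P_\infty$ and $P_{m-1}$ differ only when $\X\in\bigcup_{j\ge m}A_j$. By~\eqref{eq:Nm}, samples of size $n_m$ from them are within $n_m\sum_{j\ge m}1/N_j\le2\varepsilon_m$ in total variation. So, under $P_\infty$, we have $\Leb(H_m)\ge\eta_m$ with probability at least $1-10\varepsilon_m$. By the Borel--Cantelli lemma, almost surely this holds for all large $m$.

Fix such an $m$, and hold $W$, the calibration set and any randomisation fixed. The event $\{U_o\in H_m\}$ has probability at least $\eta_m$, and it implies that $\X_o\in A_m$. On this event $Y_o\ge z_m$, so $Y_o$ is not covered, unless $\X_o\in\bigcup_{j>m}A_j$. By~\eqref{eq:Nm}, this exception has probability at most $\varepsilon_m\eta_m$. The miscoverage given $U_o\in H_m$ is thus at least $1-\varepsilon_m$, and so is $\operatorname{ess\,sup}_t\alpha_{n_m}(t)$.
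\end{proof}

\end{document}
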